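# Which layer is learnt first? Near interpolation, the layers of a multi-layer perceptron can specialise in any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations indicate that a Bayes-optimal student recovers a random multi-layer perceptron from its shallow layers towards its deep ones. Beyond two hidden layers, these calculations require an activation with no linear Hermite component. We prove that the ordering fails without this requirement. We take Gaussian inputs, hidden weights and label noise, widths proportional to the input dimension $d$, and $\Theta(d^2)$ samples. The activation is any odd, Lipschitz, non-linear function with a linear component, such as tanh. For every fixed depth and all widths, we determine the Bayes error and the neuron overlaps of all layers to any prescribed accuracy. This holds whenever the sample size is a sufficiently large constant factor away from finitely many explicit thresholds. A layer specialises when the data outnumber the degrees of freedom of the product of the weight matrices leading to it. As a result, every order of the layers occurs for suitable widths. There are also networks in which all hidden weight matrices but the first two are recovered almost perfectly, while the first two are almost unknown. Finally, we treat equal widths, with a tanh whose non-linearity is scaled down with the depth. There, a sample size $O(d^2)$ that does not grow with the depth recovers the function and most neurons, but not those of the shallowest layers.

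## I. Introduction

A student network *specialises* when its hidden neurons align with individual neurons of the target. In a deep target this can happen at a different sample size in each layer, so one may ask which layers come first.

Barbier, Camilli, Nguyen, Pastore and Skerk [1] studied this question for the multi-layer perceptron (MLP) with $L$ hidden layers of width $\Theta(d)$, trained on $\Theta(d^2)$ samples. One of their main conclusions is that specialisation moves from the input towards the output. For $L\ge3$ their theory assumes that the first Hermite coefficient $\mu_1$ of the activation vanishes, which excludes tanh. They explain that $\mu_1\neq0$ brings in an order parameter for every product of consecutive weight matrices, and they leave the resulting phase diagram open.

We determine this phase diagram up to constant factors in the sample size. It shows that the shallow-to-deep rule cannot be extended to the standard odd activations.

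### A. What is known about the order of learning

***(1) Linearly many samples.*** With $\Theta(d)$ samples, a deep random target is equivalent to a noisy linear model. This was predicted in [2] and proved in [3].

***(2) Quadratic networks.*** With $\Theta(d^2)$ samples, the Bayes error of a shallow quadratic network with Gaussian weights was found in [4] and established in [5]. Rotational symmetry prevents the recovery of individual neurons.

***(3) Deep networks near interpolation.*** The replica formulas of [1] cover $L=1$, the case $L=2$ with $\mu_0=\mu_2=0$, and any $L$ with $\mu_0=\mu_1=\mu_2=0$. They allow a weight matrix to be learnt only if the preceding one is. For $L=2$ they also allow the product of the two matrices to be learnt without its factors, and this mechanism is our starting point. Nguyen and Barbier [6] extend the heuristic analysis to structured readouts, and find that two hidden layers start to be learnt together. Yoshino [7] predicted layer-dependent learning in a different, overparametrised model.

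***(4) Rigorous bounds and weak non-linearities.*** Information-theoretic sample bounds for deep random targets appear in [8]. They do not say which layers are learnt. Bayesian inference with activations that become linear as the depth grows is studied in [9, 10], in a regime with fewer samples than input dimensions.

### B. Main contributions and setting

**Q1:** *For any depth and widths, what is learnt from a given data budget?*

Result 1 attaches a threshold to each product of consecutive weight matrices. Away from these thresholds, a scalar recursion gives the Bayes error and the neuron overlaps.

**Q2:** *Is the order of the layers constrained?*

It is not. All $L!$ orders occur, and so do all $2^L$ sets of specialised layers (Sec. III). The shallow-to-deep rule also fails for the weight overlaps used in [1], as soon as $L=3$.

**Q3:** *Does the reversal require unequal widths?*

It does not. Result 2 gives deep, weakly non-linear networks of constant width whose first layers are learnt after most of the others.

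*Teacher-student set-up.* Put $k_0=d$ and $k_{L+1}=1$. The teacher $\theta$ consists of independent standard Gaussian matrices $W^{(l)}\in\mathbb R^{k_l\times k_{l-1}}$, $l\le L$, and a readout $v\in\mathbb R^{k_L}$ with i.i.d. entries of law $P_v$. This law has unit second moment, all moments finite, and no atom at $0$. With $A_l=W^{(l)}/\sqrt{k_{l-1}}$ and $A_{L+1}=v^\top/\sqrt{k_L}$, set

$$h_1(x)=A_1x,\qquad h_{l+1}(x)=A_{l+1}\sigma(h_l(x)),\qquad f=h_{L+1}.$$

The data $\mathcal D$ are $n$ independent pairs $(x,\,y=f(x)+\sqrt\Delta Z)$, with $x\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,1)$ and $\Delta>0$. At fixed $L$ we take

$$d\to\infty,\qquad k_l/d\to\gamma_l>0\quad(l\le L),\qquad n/d^2\to\alpha>0,$$

and write $\gamma_0=1$, $\gamma_{L+1}=0$. The student $\theta'$ is a sample from the posterior, and primes mark its quantities.

**(H)** The activation $\sigma=\sum_p\mu_p\mathrm{He}_p/p!$ is odd, Lipschitz and not linear. Moreover $\mathbb E\sigma(Z)^2=1$ and $a:=\mu_1\ne0$.

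As in [1], let $g(t)=\sum_{p\ge3}\mu_p^2t^p/p!$. We also write $\kappa(t)=a^2t+g(t)$. Under (H) we have $0<a^2<1$, $g(1)=1-a^2$ and $3g(1)\le g'(1)<\infty$. Since $\sigma$ is not a polynomial, $g$ is not a monomial.

### C. Tree tensors and information bounds combined

The student's weights depend on the teacher's in an unknown way. We therefore first prove a covariance formula that holds for *every* coupling of the two networks. It replaces each neuron by its image under the feature map of the dual kernel [11].

The proof uses classical Wick calculus [12] and the fact that a tree is determined by its splits [13]. It also uses a fourth-moment computation of the kind familiar from random tensor networks [14].

The remaining arguments use only that $n$ labels carry $O(n)$ nats, and that a much smaller amount of side information cannot predict better than they do. The inequalities behind these two facts are standard [15, 16].

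### D. Organisation of the paper

- Section II states the results.
- Section III gives the examples.
- Section IV contains the proofs.
- Section V lists open questions.
- Appendices A and B prove the covariance formula and the auxiliary lemmas.

## II. Main results

*Order parameters.* The Bayes error, without the label noise, is $\varepsilon=\mathbb E\,(f(x)-\mathbb E[f(x)\mid\mathcal D,x])^2$ for a fresh input $x$.

We write $\operatorname{avg}_r$ for the average over the neurons of a layer. The *neuron overlap* of layer $l$ is

$$S_l=\max_\iota\ \operatorname{avg}_r\big|\mathbb E_x\,h_{l,r}(x)\,h'_{\iota(r)}(x)\big|.$$

Here $\iota$ assigns distinct hidden neurons of the student, from any of its layers, to the teacher's neurons in layer $l$. The *weight overlap* is

$$Q_l=\max_{P,\tilde P}\ \frac{\langle W^{(l)},\,P\,W'^{(l)}\tilde P\rangle}{k_lk_{l-1}},$$

over signed permutation matrices, with $\tilde P=I$ when $l=1$.

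### A. Arbitrary widths

A *link* is a pair $(j,l)$ with $0\le j<l\le L+1$. Its matrix and its threshold are

$$M_{lj}=A_lA_{l-1}\cdots A_{j+1},\qquad \alpha_{jl}=\max(\gamma_j,\gamma_l)\min_{j\le i\le l}\gamma_i .$$

We also set $M_{jj}=I$ and $\alpha_{00}=0$. For $l\le L$, the number of degrees of freedom of $M_{lj}$ is $\alpha_{jl}d^2$ up to a factor of two. The output links $(j,L+1)$ have threshold $0$.

To a set $\mathcal E$ of links we associate the recursion

$$p_0=1,\qquad q_l=\sum_{j:\,(j,l)\in\mathcal E}a^{2(l-1-j)}p_j,\qquad p_l=g(q_l).\tag{1}$$

If $\mathcal E$ contains all links, then $q_l=1$ for every $l$.

The relevant set is $\mathcal E_\alpha=\{(j,l):\alpha_{jl}<\alpha\}$. It is transitive, because $\alpha_{jl}\le\max(\alpha_{ji},\alpha_{il})$ for $j<i<l$. For this set, therefore,

$$q_l\ge a^{2(l-1)}\ \text{ if }\alpha>\alpha_{0l},\qquad q_l=0\ \text{ otherwise}.\tag{2}$$

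**Result 1 (Phase diagram at any depth).** *Assume (H). For every $\delta>0$ there is $\Lambda=\Lambda(\sigma,L,\Delta,P_v,\delta)>1$, independent of the widths and of $\alpha$, with the following property. Suppose that*

$$\alpha\notin(\alpha_{jl}/\Lambda,\ \Lambda\alpha_{jl})\qquad\text{for all }0\le j<l\le L,\tag{3}$$

*and let $(q_l)$ solve (1) with $\mathcal E=\mathcal E_\alpha$. Then, for all large $d$ and all $l\le L$:*

*(i) $|\varepsilon-(1-q_{L+1})|\le\delta$.*

*(ii) $\mathbb E|S_l-q_l|\le\delta$.*

*(iii) $\mathbb EQ_l\ge1-\delta$ if $\alpha>\max(\gamma_{l-1}\gamma_l,\ \alpha_{0,l-1})$, and $\mathbb EQ_l\le\delta$ if $\alpha<\gamma_{l-1}\gamma_l$.*

We call layer $l$ *specialised* when $q_l>0$. By (2), this happens when $\alpha$ exceeds

$$\alpha_{0l}=\max(1,\gamma_l)\,\min(1,\gamma_1,\dots,\gamma_l).\tag{4}$$

The earlier layers need not be specialised.

**Remark 1.** For $L=2$, the value $q_3$ is the covariance $K^{(2)}$ of [1], with each of its three overlaps set to $0$ or $1$. Result 1 thus confirms those plateaux. In [1] the phase with $q_1=0<q_2$ is described as learning a product matrix, and the word specialisation is reserved for $Q_l$. We track both notions.

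### B. Equal widths

Let $\sigma_L(t)$ be $\tanh(L^{-1/4}t)$, normalised to unit variance. A Taylor expansion gives $g(1)\sim2/(3L)$ and $g'(1)\sim2/L$. Each layer is almost linear, but the network is not: its linear part carries a fraction $a^{2L}\to e^{-2/3}$ of the variance.

**Result 2 (Reversal at constant width).** *Let $k_l=d$ for all $l\le L$, and let $\sigma=\sigma_L$.*

*(i) There is $C=C(\Delta)$ such that, for all large $L$, all $\alpha$ and all $l<L$,*

$$\limsup_d\ \mathbb ES_l\le C\sqrt{\alpha l/L}.$$

*(ii) For every $\delta>0$ there are $\alpha_\delta$ and $L_\delta$, depending only on $\delta,\Delta,P_v$, such that for $\alpha\ge\alpha_\delta$ and $L\ge L_\delta$,*

$$\limsup_d\ \varepsilon\le\delta,\qquad \liminf_d\ \frac1L\sum_{l\le L}\mathbb ES_l\ge1-\delta.$$

**Remark 2.** Both results are information-theoretic. They show that certain overlaps are smaller than any prescribed $\delta$, not that they vanish exactly. Result 1 says nothing inside the windows excluded by (3). It also leaves $Q_l$ undetermined when $\gamma_{l-1}\gamma_l<\alpha<\alpha_{0,l-1}$, a range that is empty if all $\gamma_l\ge1$.

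## III. Examples

Fix $\delta$ and take $\Gamma\ge\Lambda^2$. In the first three examples every positive threshold is an integer power of $\Gamma$ and $\alpha$ is a half-integer power, so (3) holds.

*Every order occurs.* Given a permutation $\pi$ of the layers, put $\gamma_{\pi(i)}=\Gamma^i$. At $\alpha=\Gamma^{i+1/2}$, the layers $\pi(1),\dots,\pi(i)$ have $\mathbb ES_l\ge a^{2(L-1)}-\delta$. All the others have $\mathbb ES_l\le\delta$. Any theory valid for all widths must therefore contain at least $2^L$ phases.

*Funnels are learnt backwards.* If no layer is wider than the input, the threshold (4) is non-increasing in $l$. Take $\gamma_l=\Gamma^{-l}$ and $\alpha=\Gamma^{1/2-m}$ with $1\le m\le L$. The specialised layers are then exactly $m,\dots,L$, and $\varepsilon$ is within $\delta$ of

$$1-\kappa^{\circ(L-m+1)}\big(a^{2(m-1)}\big).$$

As the data increase, specialisation travels from the output to the input.

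*Deep weights without shallow weights.* Let $L\ge3$, $\gamma_1=\Gamma$, $\gamma_2=\dots=\gamma_L=1$ and $\alpha=\sqrt\Gamma$. Then

$$\mathbb EQ_1\le\delta,\qquad\mathbb EQ_2\le\delta,\qquad\mathbb EQ_l\ge1-\delta\quad(3\le l\le L).$$

The ordering of weight overlaps thus fails for tanh at the first depth that [1] does not cover. More generally, suppose that all $\gamma_l\ge1$ and that (3) holds. Then a weight matrix is recovered exactly when the data outnumber its own entries.

*Depth can help.* In Result 2, fix $\alpha=\alpha_\delta$ and let $L$ grow. The average neuron overlap is at least $1-\delta$, yet it is at most $\delta$ in each of the first $c_\delta L$ layers. The number of samples per weight tends to zero.

Compare this with a teacher that has the same activation $\sigma_L$, Gaussian readouts and *one* hidden layer. The proof of Result 2(i) gives $\limsup_d\mathbb ES_1\le C\sqrt{\alpha/L}$ for that teacher. The same data budget therefore recovers most neurons of the deep target and almost none of the shallow one.

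## IV. Proofs

Multiply $v_s$ and row $s$ of $W^{(L)}$ by a common random sign, independently for each $s$. This changes neither the data nor the overlaps, so we may assume that $P_v$ is symmetric.

From now on $g$ is truncated at a large odd degree $J$, and (1) is computed with the truncated series. Its solution converges to the original one as $J\to\infty$. We use the following conventions.

- $o(1)$ vanishes as $d\to\infty$ and then $J\to\infty$. In Lemmas 2 and 3 and Proposition 5, it already vanishes as $d\to\infty$.
- Constants in $O(\cdot)$ may depend on everything except $d$.
- The positive constants $C,c$ depend only on $\sigma,L,\Delta,P_v$.
- Matrix norms are Frobenius norms unless marked otherwise.

### A. The lifted network

Consider ordered rooted trees $\tau$ in which every internal vertex has $p\in\{3,5,\dots,J\}$ children. Let $|\tau|$ be the number of leaves, and set

$$\mathcal H=\bigoplus_\tau(\mathbb R^d)^{\otimes|\tau|}=\mathbb R^d\oplus\bigoplus_p\mathcal H^{\otimes p},\qquad\Phi(u)=\bigoplus_p\frac{\mu_p}{\sqrt{p!}}\,u^{\otimes p}.$$

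Then $\langle\Phi(u),\Phi(w)\rangle=g(\langle u,w\rangle)$, and $\Phi(u)$ is orthogonal to $\mathbb R^d$.

Matrices act on families of vectors by $(Az)_r=\sum_sA_{rs}z_s$. Let $z_0$ be the canonical basis of $\mathbb R^d$. The *lifted network* is

$$u_1=A_1z_0,\qquad z_{l,r}=\Phi(u_{l,r}),\qquad u_{l+1}=A_{l+1}(au_l+z_l).$$

Unfolding gives $u_l=\sum_{j<l}a^{l-1-j}M_{lj}z_j$. For a set $\mathcal E$ containing the output links, the *pruned network* is

$$\hat z_0=z_0,\qquad\hat u_l=\sum_{j:\,(j,l)\in\mathcal E}a^{l-1-j}M_{lj}\hat z_j,\qquad\hat z_{l,r}=\Phi(\hat u_{l,r}).$$

**Lemma 1 (Covariance formula).** *For any coupling of two networks $\theta,\theta'$, each distributed according to the prior, and any $l\le L$,*

$$\mathbb E\big|\mathbb E_xff'-\langle u_{L+1},u'_{L+1}\rangle\big|=o(1),$$

$$\mathbb E\max_\iota\operatorname{avg}_r\big|\mathbb E_xh_{l,r}h'_{\iota(r)}-\langle u_{l,r},u'_{\iota(r)}\rangle\big|=o(1).$$

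Greek letters $\nu,\mu$ denote hidden neurons $(l,r)$.

**Lemma 2 (Typical networks).** *The norms $\|\hat u_{l,r}\|$ and $\|(M_{lj}\hat z_j)_r\|$ have bounded moments of all orders. With probability tending to one, the following hold uniformly in the indices.*

*(a) Both $\|\hat u_{l,r}\|^2$ and $\langle\hat u_{l,r},u_{l,r}\rangle$ equal $q_l+o(1)$, for $l\le L+1$. If $\nu\ne\mu$, each of $u_\nu,\hat u_\nu$ has inner product at most $d^{-2/5}$ in modulus with each of $u_\mu,\hat u_\mu$. The Gram matrix of $(\hat u_\nu)$ has operator norm $O(1)$.*

*(b) The Gram matrix of $(\hat z_{j,s})_{0\le j\le L,\,s}$ is $\operatorname{diag}(p_j)+o(1)$ in operator norm. So is its cross Gram matrix with $(z_{j,s})$.*

*(c) For $j\le l\le L$, we have $\|M_{lj}\|^2_{\rm op}\le Ck_l/\min_{j\le i\le l}k_i$ and $\operatorname{avg}_r(M_{lj})_{rs}^2=(1+o(1))/k_j$.*

*(d) The empirical law of the entries of $\sqrt{k_j}M_{L+1,j}$ converges, with its first four moments, to $\mathcal N(0,1)$ if $j<L$ and to $P_v$ if $j=L$.*

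Taking all links in $\mathcal E$ gives the same statements for $u$ and $z$. The moment bounds make the contribution of atypical networks to our expectations vanish, so we work on the typical event without further comment.

**Lemma 3 (Bessel inequality for large entries).** *Let $(w_t)$ be $O(d)$ vectors of norm at most $1+o(1)$. Suppose that their pairwise inner products are $o(1)$ and that their Gram matrix has operator norm $O(1)$. If $\|x\|=O(1)$ and $0\le c_t\le O(1)|\langle x,w_t\rangle|^{1/2}$, then*

$$\sum_tc_t\langle x,w_t\rangle^2\le\|x\|^2\max_tc_t+o(1).$$

The operator norm, which depends on the widths, does not enter the leading term. This is why $\Lambda$ can be independent of the widths.

For an observation $T$ of $\theta$, let $\varepsilon(T)$ be the Bayes error given $T$ alone. A *replica given $T$* is a conditionally independent copy of $\theta$ given $T$.

**Lemma 4 (Information bounds).**

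*(a) $I(\theta;\mathcal D)\le(\alpha/\Delta)d^2$ for large $d$.*

*(b) Let $X$ be a standard Gaussian matrix, or $\sqrt d$ times a Haar orthogonal $d\times d$ matrix. For any random matrix $N$, we have $\mathbb E\langle X,N\rangle\le C_0\sqrt{I(X;N)\,\mathbb E\|N\|^2}$, with $C_0$ absolute.*

*(c) If $T$ is independent of $\mathcal D$ given $\theta$, then $\varepsilon\le\varepsilon(T)+C_\Delta\sqrt{I(\theta;T)/n}$ for large $d$, with $C_\Delta$ depending only on $\Delta$.*

*(d) Let $F\in\mathbb R^{k\times r}$ and $G\in\mathbb R^{r\times k'}$ be functions of $\theta$, and let $\eta\le1$. Add to each matrix independent Gaussian noise, with variance $\eta$ times its mean squared entry. The noisy matrices $\tilde F,\tilde G$ carry at most $\frac12\ln(1+1/\eta)$ nats per entry, and*

$$\mathbb E\|FG-\tilde F\tilde G\|^2\le3\eta\,\mathbb E\|F\|^2\,\mathbb E\|G\|^2/r.$$

### B. The lower bound

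Call a sequence of observations $Y$ *affordable* if $\limsup_dI(\theta;Y)/d^2\le\alpha/\Delta$. For a family $x=(x_r)$ of vectors in $\mathcal H$ depending on $\theta$, define its *predictability*

$$\mathcal P(x)=\sup_\omega\ \limsup_d\ \mathbb E\operatorname{avg}_r\langle x_r,\omega_r\rangle.$$

The supremum is over affordable families $\omega=(\omega_r)$ in the unit ball. The map $\mathcal P$ is a seminorm.

Let $\theta'$ be a replica given an affordable observation. Choosing a sign and one neuron of $\theta'$ for each $r$ adds only $O(d\ln d)$ nats. Hence

$$\mathbb E\operatorname{avg}_r\max_w|\langle x_r,w\rangle|\le\mathcal P(x)+o(1),\tag{5}$$

where $w$ ranges over all $u'_{l,t}$ and $\hat u'_{l,t}$ with $l\le L+1$.

**Proposition 5.** *Suppose that $\alpha_{jl}\ge\Lambda\alpha$ for every link outside $\mathcal E$, with $\Lambda\ge1$. Then $e_l=u_l-\hat u_l$ satisfies $\mathcal P(e_l)\le C\Lambda^{-c}$ for all $l\le L+1$.*

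*Proof.* We have

$$e_l=\sum_{(j,l)\notin\mathcal E}a^{l-1-j}M_{lj}z_j+\sum_{(j,l)\in\mathcal E,\ j\ge1}a^{l-1-j}M_{lj}(z_j-\hat z_j).$$

We show that a term of the first sum has predictability at most $C\Lambda^{-1/2}$, and a term of the second at most $C\mathcal P(e_j)^{1/8}$. The claim then follows by induction on $l$.

*Links outside $\mathcal E$.* Here $l\le L$. Given $\omega$, put $N_{rs}=\langle\omega_r,z_{j,s}\rangle$. Then $\|N\|^2\le2k_l$ by Lemma 2(b). We must bound $\mathbb E\langle M_{lj},N\rangle/k_l$, and

$$\langle M_{lj},N\rangle=\langle A_l,\,NM_{l-1,j}^\top\rangle=\langle A_{j+1},\,M_{l,j+1}^\top N\rangle.$$

Let $k_*=\min_{j\le i\le l}k_i$. By Lemma 2(c),

$$\|NM_{l-1,j}^\top\|^2\le Ck_lk_{l-1}/k_*,\qquad\|M_{l,j+1}^\top N\|^2\le Ck_l^2/k_*.$$

The first bound holds on a typical event that does not involve $A_l$. The second holds on one that does not involve $A_{j+1}$. Since the layers are independent, $I(A_i;\omega,(A_m)_{m\ne i})\le I(\theta;\omega)$ for each $i$. Apply Lemma 4(b) to each of the two expressions and keep the better bound:

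$$\frac{\mathbb E\langle M_{lj},N\rangle}{k_l}\le C\sqrt{\frac{I(\theta;\omega)}{k_*\max(k_j,k_l)}}+o(1)\le C\Lambda^{-1/2}+o(1).$$

*Links in $\mathcal E$.* Write $M=M_{lj}$, $y=z_j-\hat z_j$ and $x=My$. Let $\theta'$ be a replica given $\omega$. By Cauchy–Schwarz,

$$\big(\mathbb E\operatorname{avg}_r\langle x_r,\omega_r\rangle\big)^2\le\mathbb E\operatorname{avg}_r\|\mathbb E[x_r\mid\omega]\|^2=\mathbb E\operatorname{avg}_r\sum_{s,t}M_{rs}M'_{rt}\langle y_s,y'_t\rangle.\tag{6}$$

Let $\xi_s=\max_w|\langle e_{j,s},w\rangle|$, with $w$ as in (5). Since $|g'(b)|\le Cb^2$ for $|b|\le1+o(1)$, in this range

$$|g(b)-g(\hat b)|\le C|b-\hat b|^{1/2}\big(|b|^{5/2}+|\hat b|^{5/2}\big).$$

Take $b=\langle u_{j,s},w\rangle$ and $\hat b=\langle\hat u_{j,s},w\rangle$, for $w=u'_{j,t}$ and for $w=\hat u'_{j,t}$. This gives $|\langle y_s,y'_t\rangle|\le C\xi_s^{1/2}R_{st}$, where $R_{st}$ is the sum of the four resulting powers $|\cdot|^{5/2}$.

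By Lemma 3, all row and column sums of $R$ are at most $4+o(1)$. Cauchy–Schwarz with weights $R_{st}$, followed by Lemma 2(c,d), gives

$$\operatorname{avg}_r\sum_{s,t}|M_{rs}M'_{rt}|\,\xi_s^{1/2}R_{st}\le C\Big(\sum_s\xi_s\operatorname{avg}_rM_{rs}^2\Big)^{1/2}\le C\big(\operatorname{avg}_s\xi_s^2\big)^{1/4}.$$

Now $\xi_s\le3$, and $\mathbb E\operatorname{avg}_s\xi_s\le\mathcal P(e_j)+o(1)$ by (5). So (6) is at most $C\mathcal P(e_j)^{1/4}+o(1)$. ∎

### C. From matrices to neurons, and from the output to neurons

For two coupled networks, define a distance between neurons and a distance between link matrices:

$$t_l^2=\mathbb E\operatorname{avg}_r\|\hat u_{l,r}-\hat u'_{l,r}\|^2,\qquad m_l^2=\sum_{j:\,(j,l)\in\mathcal E}a^{2(l-1-j)}p_j\,\frac{\mathbb E\|M_{lj}-M'_{lj}\|^2}{k_l}.$$

**Lemma 6 (Stability).** *With $C_v$ depending only on $P_v$,*

$$(t_l-m_l)^2\le3g'(1)\sum_{1\le j<l}t_j^2+o(1)\quad(l\le L),$$

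$$(t_{L+1}-m_{L+1})^2\le C_v\,g'(1)\sum_{1\le j\le L}t_j+o(1).$$

*These bounds remain true if the hidden layers of $\theta'$ are first relabelled by signed permutations that depend on both networks.*

*Proof.* The argument is deterministic on the typical event, and the bounds it uses are invariant under relabelling. Write

$$\hat u_l-\hat u'_l=\sum_ja^{l-1-j}(M_{lj}-M'_{lj})\hat z_j+\sum_ja^{l-1-j}M'_{lj}(\hat z_j-\hat z'_j).$$

By Lemma 2(b), the first sum has mean squared norm $m_l^2+o(1)$.

For the second, let $G$ be the Gram matrix of $(\hat z_\nu-\hat z'_\nu)$, and let $\zeta_\nu=\|\hat u_\nu-\hat u'_\nu\|\le2+o(1)$. For $\nu$ in layer $j$,

$$G_{\nu\nu}=2g(q_j)-2g(q_j-\zeta_\nu^2/2)+o(1)\le g'(1)\zeta_\nu^2+o(1).$$

Off the diagonal, the terms within one network have row sums $O(d^{-1/5})$. For the terms between the networks, Lemmas 2(a) and 3 give

$$\sum_{\mu\ne\nu}|g(\langle\hat u_\nu,\hat u'_\mu\rangle)|\le g(1)\sum_{\mu\neq\nu}|\langle\hat u_\nu-\hat u'_\nu,\hat u'_\mu\rangle|^3+o(1)\le g(1)\zeta_\nu^3+o(1).$$

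The same holds with the two networks exchanged. Thus $\sum_\mu|G_{\nu\mu}|\le3g'(1)\zeta_\nu^2+o(1)$, and for any coefficients $b_\nu$,

$$b^\top Gb\le\sum_\nu b_\nu^2\big(3g'(1)\zeta_\nu^2+o(1)\big).$$

Take $b_{j,s}=a^{l-1-j}(M'_{lj})_{rs}$ and average over $r$. For $l\le L$, conclude by Lemma 2(c). For $l=L+1$, use Cauchy–Schwarz in $s$ and Lemma 2(d). ∎

For layers $i,j$ with $q_i,q_j>0$, put $\vartheta_{ij}=g(\sqrt{q_iq_j})/\sqrt{p_ip_j}$. By Cauchy–Schwarz, $\vartheta_{ij}\le1$. The quality of the best match for neuron $(j,s)$ is

$$\rho_{j,s}=\max_{(i,t):\ q_i>0}\ \vartheta_{ij}\,\big|\cos(\hat u_{j,s},\hat u'_{i,t})\big|.$$

**Lemma 7 (Matching).** *Let $\beta_{j,s}^2=a^{2(L-j)}p_j(M_{L+1,j})_s^2$. Summing over hidden neurons with $q_j>0$,*

$$\mathbb E\sum_\nu\beta_\nu^2(1-\rho_\nu)\le t_{L+1}^2+o(1).$$

*Proof.* Take $\beta_\nu\ge0$, and let $c_{\nu\mu}$ denote the cosines. Since $|g(bc)|\le|c|^3g(b)$ for $b\ge0$ and $|c|\le1$,

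$$\langle\hat u_{L+1},\hat u'_{L+1}\rangle\le a^{2L}+\sum_{\nu,\mu}\beta_\nu\beta'_\mu\,\vartheta\,|c_{\nu\mu}|^3+o(1).$$

By Lemma 3, the array $\vartheta|c_{\nu\mu}|^3$ has row sums at most $\rho_\nu+o(1)$ and column sums at most $1+o(1)$. The double sum is therefore at most $\frac12\sum\beta_\nu^2\rho_\nu+\frac12\sum\beta_\mu'^2+o(1)$. Both $\sum\beta_\nu^2$ and $\sum\beta'^2_\mu$ equal $q_{L+1}-a^{2L}+o(1)$. The claim follows from $t_{L+1}^2=2q_{L+1}-2\mathbb E\langle\hat u_{L+1},\hat u'_{L+1}\rangle+o(1)$. ∎

To remove the weights, let $\psi(\lambda)=\max\{\mathbb P(Z^2\le\lambda),\,P_v(v^2\le\lambda)\}$, which tends to $0$ with $\lambda$. By Lemma 2(d), for every $\lambda>0$,

$$\operatorname{avg}_s(1-\rho_{j,s})\le\psi(\lambda)+\frac1\lambda\sum_s(M_{L+1,j})_s^2(1-\rho_{j,s})+o(1).\tag{7}$$

### D. Proof of Result 1

Take $\mathcal E=\mathcal E_\alpha$. Call a quantity *negligible* if, up to $o(1)$, it is bounded by a function of $(\sigma,L,\Delta,P_v,\Lambda)$ that vanishes as $\Lambda\to\infty$.

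*The error.* Let $\theta'$ be a replica given an affordable $Y$. Lemma 1 gives $\varepsilon(Y)=1-\mathbb E\langle u_{L+1},u'_{L+1}\rangle+o(1)$. By (5) and Proposition 5, replacing $u,u'$ by $\hat u,\hat u'$ has a negligible effect. Hence

$$\varepsilon(Y)=1-q_{L+1}+\tfrac12t_{L+1}^2+\text{negligible}.\tag{8}$$

For each $(j,l)\in\mathcal E$, factor $M_{lj}=M_{li}M_{ij}$ through a narrowest layer $i\in[j,l]$. Let $T$ consist of all these factors, observed as in Lemma 4(d) with $\eta=1/\Lambda$. By (3),

$$I(\theta;T)\le C\,n\ln(1+\Lambda)/\Lambda+o(d^2).$$

So $T$ is affordable for large $\Lambda$.

We have $\mathbb E\|M_{li}\|^2=k_l$ and $\mathbb E\|M_{ij}\|^2=k_i$. A replica given $T$ has twice the minimal mean-square error, so it satisfies $\mathbb E\|M_{lj}-M'_{lj}\|^2\le6k_l/\Lambda$. All its $m_l$ are thus negligible, and by Lemma 6 so are all its $t_l$. Equation (8) for $Y=T$ and Lemma 4(c) now give

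$$\varepsilon\le1-q_{L+1}+\text{negligible}.$$

Compare this with (8) for $Y=\mathcal D$. This proves (i), and shows that $t_{L+1}$ is negligible for the student.

*The neurons.* By Lemma 7, (7) and (2), $\mathbb E\operatorname{avg}_s(1-\rho_{j,s})$ is negligible in every specialised layer. We claim that a good match must lie in the same layer. Let $i\ne j$ be specialised, and compare the untruncated values $q_i,q_j$.

- If $q_i\ne q_j$, then $\vartheta_{ij}\le1-c$ for large $J$. Indeed, Cauchy–Schwarz is strict because $g$ is not a monomial.
- If $q_i=q_j$, consider the $\mathbb R^d$-components of $\hat u_{j,s}$ and $\hat u'_{i,t}$. Their norms are $|a|^{j-1}+o(1)$ and $|a|^{i-1}+o(1)$, so the cosine is at most $1-c$ in modulus.

There are finitely many sets $\mathcal E$, so one constant $c<1/10$ works for all widths.

A neuron with $\rho_\nu>1-c$ therefore has its partner in its own layer. Distinct such neurons have distinct partners, since two almost orthogonal vectors cannot both have cosine above $0.9$ in modulus with a third.

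Extend these matchings to signed permutations and relabel the student. Then $t_j$ is negligible in every specialised layer. In the other hidden layers $\hat u_j=0$, so $t_j=0$. Finally, by Lemma 2(a),

$$\langle u_{l,r},u'_\mu\rangle=\langle e_{l,r},u'_\mu\rangle+\langle\hat u_{l,r}-\hat u'_{l,r},u'_\mu\rangle+q_l\mathbf 1\{\mu=(l,r)\}+o(1).$$

The first two terms are negligible on average over $r$, even after maximising over $\mu$. With Lemma 1 this proves (ii).

*The weights.* After relabelling, Lemma 6 shows that every $m_l$ with $l\le L$ is negligible. Suppose that $\alpha>\max(\gamma_{l-1}\gamma_l,\alpha_{0,l-1})$. Since $\alpha_{l-1,l}=\gamma_{l-1}\gamma_l$, we have $(l-1,l)\in\mathcal E$, and also $p_{l-1}\ge c$. So $\mathbb E\|A_l-A'_l\|^2/k_l$ is negligible, and hence so is $1-\mathbb EQ_l$.

For the converse, apply Lemma 4(a,b) with $X=W^{(l)}$ and $N=PW'^{(l)}\tilde P$ optimal. The permutations carry $O(d\ln d)$ nats, so $\mathbb EQ_l\le C\sqrt{\alpha/(\gamma_{l-1}\gamma_l)}+o(1)$. With (3), this proves (iii). ∎

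### E. Proof of Result 2

In this subsection $C$ does not depend on $L$. For large $L$ we have $1/(2L)\le g(1)\le1/L$, $g'(1)\le3/L$ and $a^{2L}\ge1/4$.

We use a known fact about products of random matrices [17, 18]. For a product of $b$ independent $d\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries, the empirical law of the squared singular values converges in probability to the Fuss–Catalan law $\pi_b$. Its support lies in $[0,e(b+1)]$, and $\phi(x)=\int(1+xs)^{-1}\pi_b(ds)$ satisfies

$$x\,\phi(x)^{b+1}=1-\phi(x)\qquad(x>0).\tag{9}$$

*Shallow layers are not learnt.* Let $U$ be an independent Haar orthogonal matrix. Replace $(A_l,A_{l+1})$ by $(UA_l,A_{l+1}U^\top)$, and use the resulting network $\theta^U$ as the teacher. It has the prior law. This is also true for $l=L$ if the readouts are Gaussian, which covers the shallow teacher of Sec. III.

Put $h=h_l(x)$. In the two networks, the matrix $A_{l+1}$ acts on $\sigma(h)$ and on $U^\top\sigma(Uh)$. Both vectors have component $(a+o(1))h$ along $h$. Given $h$ and $Uh$, the rest of the second vector is uniformly oriented in $h^\perp$. Their inner product, divided by $d$, therefore tends to $a^2$.

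Each later layer applies $\kappa$ to this correlation. Hence

$$\mathbb E(f_{\theta^U}(x)-f_\theta(x))^2\le2\kappa'(1)^L(1-a^2)+o(1)\le C/L.$$

Comparing the labels with those of $\theta$ in relative entropy gives $I(U;\mathcal D\mid\theta)\le Cn/L$.

The lifted neurons of layer $l$ of the teacher are $Uu_l$. In the expansion $u_l=\sum_ja^{l-1-j}M_{lj}z_j$, delete from each $M_{lj}$ the singular values above $\sqrt{3(l+1)}$. There are $o(d)$ of them and they are $O(1)$, so the mean squared change is $o(1)$. By Lemma 2(b) and $\sum_ja^{2(l-1-j)}p_j\le1$, the resulting family $\tilde u$ has a Gram matrix of operator norm at most $Cl$.

Let $\omega_r$ be the signed, normalised student neuron assigned to $r$, and put $N_{rs}=\langle\omega_r,\tilde u_s\rangle$. Then $\|N\|^2\le Cld$ and $I(U;N)\le Cn/L+O(d\ln d)$. Lemmas 1 and 4(b) give

$$\mathbb ES_l\le\mathbb E\langle U,N\rangle/d+o(1)\le C\sqrt{\alpha l/L}+o(1).$$

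This proves (i).

*Long products are cheap.* Fix a small $\eta>0$ and put $b=\lceil\eta L\rceil$, with $L$ large in terms of $\eta$. Let $\mathcal E$ consist of the output links and the links with $l-j\ge2b$. Comparing (1) with the recursion for all links gives, for $l\ge2b$,

$$1-q_l\le2b\,g(1)+g'(1)\sum_{1\le j<l}(1-q_j)+o(1).$$

The terms with $j<2b$ contribute at most $6b/L$. By the discrete Grönwall inequality, $1-q_{L+1}\le C\eta+o(1)$.

Choose $x$ with $\phi(x)^{b+1}=\eta$, so that $1-\phi(x)\le\ln(1/\eta)/b$. By (9),

$$\pi_b\big((1/x,\infty)\big)\le2(1-\phi(x))\le\frac{2\ln(1/\eta)}b,\qquad\int_0^{1/x}s\,\pi_b(ds)\le\frac{2(1-\phi(x))}x=2\eta.$$

Let $r=\lceil3d\ln(1/\eta)/b\rceil$. Let $V_i\in\mathbb R^{d\times r}$ contain the top $r$ right singular vectors of the block $M_{(i+1)b,\,ib}$.

Every link in $\mathcal E$ with $l\le L$ contains a full block $[ib,(i+1)b]$. Put

$$F_{li}=M_{l,ib}V_i,\qquad G_{ij}=V_i^\top M_{ib,j}.$$

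The factors outside the block are independent of it, and they preserve expected squared norms. Hence

$$\mathbb E\|M_{lj}-F_{li}G_{ij}\|^2\le(2\eta+o(1))d,\qquad\mathbb E\|F_{li}\|^2\le d,\qquad\mathbb E\|G_{ij}\|^2=r.$$

Let $T$ consist of all the $F_{li}$, $G_{ij}$ and $M_{L+1,j}$, observed as in Lemma 4(d). There are at most $L/b$ blocks. Each has at most $L+1$ matrices of $rd$ entries. So $I(\theta;T)\le C(\eta)d^2$ for large $d$, with $C(\eta)$ independent of $L$.

A replica given $T$ has $m_l^2\le C\eta+o(1)$. Lemma 6 and Grönwall's inequality give $t_l^2\le C\eta+o(1)$ for $l\le L$, and then $t_{L+1}^2\le C\sqrt\eta+o(1)$. Moreover, $\|u_{L+1}-\hat u_{L+1}\|^2=1-q_{L+1}+o(1)$ by Lemma 2(a). Lemmas 1 and 4(c) now yield

$$\limsup_d\varepsilon\le C\sqrt\eta+C\sqrt{C(\eta)/\alpha}.$$

Choosing $\eta$ and then $\alpha$ makes this as small as desired, uniformly in large $L$.

*Most neurons are found.* Apply Lemma 7 to the student, with all links in $\mathcal E$. Then $t_{L+1}^2=2\varepsilon+o(1)$ and $a^{2(L-j)}p_j\ge1/(8L)-o(1)$. By (7),

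$$\frac1L\sum_j\mathbb E\operatorname{avg}_s(1-\rho_{j,s})\le\psi(\lambda)+16\varepsilon/\lambda+o(1).$$

Neurons with $\rho_\nu>0.9$ have distinct partners, so $\mathbb ES_j\ge1-10\,\mathbb E\operatorname{avg}_s(1-\rho_{j,s})-o(1)$. Taking first $\lambda$ and then $\varepsilon$ small proves (ii). ∎

## V. Conclusion and perspectives

The linear component of the activation carries part of the input through layers that have not been learnt. A deep layer can then be identified without its predecessors, at a cost set by the number of degrees of freedom of a matrix product. Under (H), the widths can put these costs in any order. In the weakly non-linear networks of Result 2, the small effective rank of long products favours the deep layers even at equal widths.

Three questions remain open.

- What happens inside the windows excluded by (3)?
- What is the order at equal widths for a fixed activation, such as the $\tanh(2x)$ of [1]?
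- Can an efficient algorithm reach any of the specialised phases found here?

## Appendix A: Proof of the covariance formula

Let $w_\tau=\prod(p!)^{-1/2}$, where the product is over the internal vertices of $\tau$ and $p$ is the number of children. For $u\in\mathcal H$ with finitely many components, define

$$P_u(x)=\sum_\tau w_\tau\langle u_\tau,x^{\otimes|\tau|}\rangle,\qquad\Pi u(x)=\mathbb E_yP_u(x+\mathrm iy),\qquad y\sim\mathcal N(0,I_d).$$

The pairing is extended bilinearly to complex vectors. The map $\Pi$ replaces monomials by Wick monomials, so Wick's formula [12] gives

$$\mathbb E_x\,\Pi u\,\Pi u'=\sum_{\tau,\tau'}w_\tau w_{\tau'}\sum_\pi\langle\pi u_\tau,u'_{\tau'}\rangle.\tag{10}$$

Here $\pi$ ranges over the bijections from the leaves of $\tau$ to those of $\tau'$, and acts by permuting tensor factors.

### 1. The function $\Pi u_{l,r}$ approximates the neuron

Let $\chi(t)=\sum_{p\le J}\mu_pt^p/p!$. Since $P_{au+\Phi(u)}=\chi(P_u)$, the polynomials $P_{u_{l,r}}$ are the pre-activations of the network with the same weights and activation $\chi$.

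Take $x,y,y'$ independent. For $l\le L$, consider the triple

$$\big(h_{l,r}(x),\ P_{u_{l,r}}(x+\mathrm iy),\ P_{u_{l,r}}(x+\mathrm iy')\big).$$

Given the inputs and the earlier layers, these triples are i.i.d. in $r$ and Gaussian. By induction and the law of large numbers, they converge with all moments to a centred Gaussian triple $(G,X,X')$, with $G$ real. We claim that

$$\mathbb EG^2=1,\qquad\mathbb EX^2=\mathbb EX'^2=0,\qquad\mathbb EGX=\mathbb EGX'=\mathbb EXX'=c_l,$$

where $c_1=1$ and $c_{l+1}=a^2c_l+g(c_l)$.

This is immediate for $l=1$. For the inductive step, Wick's formula gives $\mathbb E\chi(X)^2=0$ and $\mathbb E\chi(X)\chi(X')=c_{l+1}$. Also $X-c_lG$ is independent of $G$, and the mean of its square is $-c_l^2$. Hence $\mathbb E[X^p\mid G]=c_l^p\mathrm{He}_p(G)$, and so $\mathbb E\sigma(G)\chi(X)=c_{l+1}$.

The same second moments hold at the output. Therefore, for $l\le L+1$,

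$$\mathbb E\big(h_{l,r}(x)-\Pi u_{l,r}(x)\big)^2\to1-2c_l+c_l=1-c_l,$$

which vanishes as $J\to\infty$. By Cauchy–Schwarz and the injectivity of $\iota$, it remains to compare (10) with $\langle u,u'\rangle$.

### 2. Tree isomorphisms give the main term

Reordering the children of a vertex only permutes the tensor factors of the corresponding component of a lifted neuron. Indeed, this property is preserved by linear combinations and by $\Phi$.

For each $\tau$ there are $w_\tau^{-2}$ pairs $(\tau',\pi)$ in which $\pi$ comes from an isomorphism of rooted trees. Each contributes $w_\tau^2\langle u_\tau,u'_\tau\rangle$ to (10). These terms add up to $\langle u,u'\rangle$. We show that each of the $O(1)$ remaining terms vanishes.

### 3. Different trees have different cuts

A *bundle* of $\tau$ is either the set of all leaves, or the non-empty set of leaves below some of the children of one vertex. Let $\mathfrak B(\tau)$ consist of the bundles and their complements. We claim that $\mathfrak B(\tau)$ determines the rooted tree on its labelled leaves.

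Say that two sets *cross* if they cut the leaves into four non-empty parts. A *clade* is the set of leaves below one vertex. A clade crosses no member of $\mathfrak B(\tau)$.

The members of $\mathfrak B(\tau)$ are the unions of branches at a vertex, where the branch towards the root is counted too. If such a union and its complement each contain at least two branches, it is crossed by the union of one branch from each. So the members that cross nothing are exactly the clades and their complements.

All numbers of children are odd. Clades therefore have odd size, and their complements have even size. This identifies the clades, which determine the tree.

Consequently, if $\pi$ is not an isomorphism, some set $B$ of leaves belongs to $\mathfrak B$ for exactly one of the two trees.

### 4. Ranks and fourth moments across a cut

Each component $(u_{l,r})_\tau$ is a linear combination of $O(1)$ *monomials* $m_r=\sum_s(A_l)_{rs}K_s$. For $l=1$, the $K_s$ are the basis vectors of $\mathbb R^d$. For $l>1$, $K_s=m^1_s\otimes\dots\otimes m^p_s$, where the $m^i$ are monomials of layer $l-1$. The case $p=1$ is allowed and adds no vertex to the tree.

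Given a set $B$ of leaves, view these tensors as matrices with rows indexed by the factors in $B$. Let $\|\cdot\|_4$ be the Schatten norm. We prove that

$$\operatorname{rank}m_r=O(d)\ \text{ if }B\in\mathfrak B(\tau),\qquad\mathbb E\|m_r\|_4^4=O(d^{-2})\ \text{ otherwise}.\tag{11}$$

For the first claim, take the vertex that defines the bundle. For each value of the neuron index at this vertex, the tensor factorises across the cut. There are $O(d)$ such values.

For the second claim, define for an exchangeable family

$$X_B(K)=\mathbb E\|K_1^\top K_2\|^2,\qquad Y_B(K)=\mathbb E\|K_1\|_4^4,$$

and put $x_B=X_B(K)+Y_B(K)/k_{l-1}$. Integrating over $A_l$ gives

$$X_B(m)\le x_B,\qquad Y_B(m)=O(x_B+x_{B^c}).\tag{12}$$

In the second bound, the three pairings yield $\|K_s^\top K_t\|^2$, $\|K_sK_t^\top\|^2$ and $\operatorname{Tr}(K_sK_t^\top)^2\le\|K_sK_t^\top\|^2$. This bound also holds at the output, where the fourth moment of $P_v$ adds a term $O(Y_B(K)/d)$.

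Let $B_i$ be the part of $B$ in the tree of $m^i$. Both squared norms are multiplicative under tensor products. They are also polynomials of bounded degree in Gaussian variables, whose $L^p$ norms are all equivalent [12]. Hölder's inequality therefore gives

$$X_B(K)=O\Big(\prod_iX_{B_i}(m^i)\Big),\qquad Y_B(K)=O\Big(\prod_iY_{B_i}(m^i)\Big).$$

We show by induction on $l$ that:

- $x_B=O(1)$ for every $B$;
- $x_B=O(1/d)$ if $B\ne\emptyset$;
- $x_B=O(d^{-2})$ if $B$ is non-empty and not a bundle.

For $l=1$ the only non-empty set is the single leaf, and $x_B=1/d$. The first two bounds pass directly to the next layer.

For the third, suppose that $B$ is non-empty and not a bundle. Either two of the $B_i$ are non-empty, or only one is and it is not a bundle. In both cases $X_B(K)=O(d^{-2})$. Moreover, some $B_i$ is neither empty nor the whole of its subtree, since otherwise $B$ would be a bundle. By (12), $Y_B(K)=O(1/d)$. This closes the induction, and (12) then gives (11).

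### 5. The remaining terms vanish

Take a non-isomorphic term of (10), and the set $B$ from part 3. Suppose that $B\in\mathfrak B$ for the second tree; the other case is symmetric. For any two monomials, however their weights are coupled,

$$|\langle\pi m_r,m'_t\rangle|\le\|m_r\|_4\|m'_t\|_{4/3}\le O(d^{1/4})\,\|m_r\|_4\,\|m'_t\|.$$

Average along any injection $t=\iota(r)$ and use Cauchy–Schwarz. By (11), the expectation is $O(d^{1/4}d^{-1/2})\to0$. This proves Lemma 1. ∎

## Appendix B: Auxiliary lemmas

### 1. Proof of Lemma 2

The moment bounds follow by induction on the layers. Each vector has the form $\sum_s(A_l)_{rs}\xi_s$ with $\xi$ independent of $A_l$. Its conditional moments are bounded by powers of $\operatorname{avg}_s\|\xi_s\|^2$.

For $l\le L$, the squared norm of a column of $M_{lj}$ is $k_l/k_j$ times a product of variables $\chi^2_{k_i}/k_i$. These concentrate exponentially, which gives the second part of (c).

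Chevet's inequality states that $\mathbb E\|WB\|_{\rm op}\le\|B\|+\sqrt{k}\,\|B\|_{\rm op}$ for a standard Gaussian matrix $W$ with $k$ rows. With Gaussian concentration it gives

$$\frac{\|M_{lj}\|_{\rm op}}{\sqrt{k_l}}\le(1+o(1))\Big(\frac1{\sqrt{k_l}}+\frac{\|M_{l-1,j}\|_{\rm op}}{\sqrt{k_{l-1}}}\Big).$$

Iterating proves the first part of (c).

For $j<L$, the entries of $\sqrt{k_j}M_{L+1,j}$ are conditionally i.i.d. Gaussian with variance $\|M_{L+1,j+1}\|^2\to1$. The law of large numbers gives (d).

We prove (a) and (b) together by induction. For $l\le L$, write $\hat u_l=A_l\hat\xi$ and $u_l=A_l\xi$. By (c), and by (b) for the earlier layers, $\hat\xi$ and $\xi$ have Gram matrices of operator norm $O(1)$. Moreover, $\operatorname{avg}_s\|\hat\xi_s\|^2$ and $\operatorname{avg}_s\langle\hat\xi_s,\xi_s\rangle$ both equal $q_l+o(1)$.

Given the earlier layers, the pairs $(\hat u_{l,r},u_{l,r})$ are thus independent Gaussian vectors, with covariance of operator norm $O(1/d)$. Gaussian tail bounds and a union bound give the inner products in (a). The bound $\|A_l\|_{\rm op}=O(1)$ controls the Gram matrix.

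The off-diagonal entries in (b) are then at most $d^{-6/5}$ in modulus, so their row sums vanish. This proves (b). The case $l=L+1$ of (a) follows from (b) and (d). ∎

### 2. Proof of Lemma 3

Fix $\eta>0$. Since $\sum_t\langle x,w_t\rangle^2=O(1)$, only $O(\eta^{-2})$ indices have $|\langle x,w_t\rangle|>\eta$. The Gram matrix of these few vectors has operator norm at most $1+o(1)$. They therefore contribute at most $\|x\|^2\max_tc_t+o(1)$. The other indices contribute $O(\sqrt\eta)$. Let $d\to\infty$ and then $\eta\to0$. ∎

### 3. Proof of Lemma 4

(a) Each label carries at most $\frac12\ln(1+\mathbb Ef(x)^2/\Delta)$ nats, and $\mathbb Ef(x)^2\to1$.

(b) For deterministic $N$ we have $\mathbb Ee^{\lambda\langle X,N\rangle}\le e^{C_1\lambda^2\|N\|^2}$, with $C_1$ absolute. This is clear for Gaussian $X$.

For the Haar case, write a Gaussian matrix in polar form as $U|G|$. The two factors are independent, and $\mathbb E|G|$ is a multiple of the identity of order $\sqrt d$. Jensen's inequality then gives the same bound.

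The Donsker–Varadhan inequality now yields $\lambda\,\mathbb E\langle X,N\rangle\le I(X;N)+C_1\lambda^2\,\mathbb E\|N\|^2$. Optimise over $\lambda$.

(c) Let $\mathcal D_t$ denote the first $t$ samples. By the chain rule,

$$\sum_{t<n}I(T;y_{t+1}\mid\mathcal D_t,x_{t+1})=I(T;\mathcal D)\le I(T;\theta).$$

Choose $t$ whose term is at most $I(T;\theta)/n$.

For two densities $P,Q$ of $y$, put $H^2=\int(\sqrt P-\sqrt Q)^2$. Then $H^2\le\min(2,\mathrm{KL}(P\|Q))$, and

$$(\mathbb E_Py-\mathbb E_Qy)^2\le2H^2(\mathbb E_Py^2+\mathbb E_Qy^2).$$

Apply this to the conditional laws of $y_{t+1}$ with and without $T$. Since $\mathbb Ey^4\to3(1+\Delta)^2$, Cauchy–Schwarz gives

$$\varepsilon(\mathcal D_t)-\varepsilon(\mathcal D_t,T)\le C_\Delta\sqrt{I(T;\theta)/n}.$$

Finally, $\varepsilon\le\varepsilon(\mathcal D_t)$ and $\varepsilon(\mathcal D_t,T)\le\varepsilon(T)$.

(d) The information bound is the capacity of the Gaussian channel. With noises $N_F$ and $N_G$, the error is $N_FG+FN_G+N_FN_G$. These three terms are orthogonal in expectation. Their mean squared norms are $\eta$, $\eta$ and $\eta^2$ times $\mathbb E\|F\|^2\,\mathbb E\|G\|^2/r$. ∎
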